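# A Sharp Scaling Law in Depth and Data for Normalized Residual Networks Grown by Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Test loss often falls like a power of model size and sample size. To establish such a law for depth, one must show that training can use arbitrarily many layers and that no shallower model does as well. We prove both for a solvable family of normalized residual networks. The teacher has unbounded depth, a phase-doubling activation, and an arbitrary unknown unitary matrix in every block. Only its noisy final output is observed. We insert blocks one at a time, initialize each spectrally, and fine-tune all of them by gradient descent. This learns $L$ blocks with time and samples polynomial in depth and width, although the first block must be recovered to accuracy $2^{-L}$. If block $k$ contributes variance of order $k^{-1-\gamma}$, the excess risk with depth budget $L$ and $M$ examples is

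$$L^{-\gamma}+M^{-\gamma/(2+\gamma)}$$

up to logarithmic factors. The first term is optimal among norm-bounded networks of any width. The second is optimal among all estimators. It is slower than the rate $M^{-\gamma/(1+\gamma)}$ suggested by counting parameters, because each added layer raises the precision required of all earlier layers.

## 1 Introduction

Deeper networks trained on more data tend to have lower test loss, often following a power law (Kaplan et al., 2020; Liu et al., 2026). Cheng et al. (2026) approach this through the insertion of one block into a trained normalized residual network. They show that the test risk decreases if the block supplies a descent direction and the resulting gain exceeds a generalization penalty. They obtain a power law by further assuming a power relation between the gradient signal and the remaining risk.

That analysis leaves three questions open. Can training keep finding useful blocks at unbounded depth? Is the gain due to depth, or would width give it too? How much data does a given depth require?

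We answer all three in a teacher–student model. The teacher is a deep residual network whose blocks all write into one output vector. Its weight matrices are arbitrary unitaries, with no randomness or sparsity assumed.

The difficulty is sensitivity. An error in block $k$ is amplified by $2^{L-k}$ before it reaches block $L$. A first block that is estimated to polynomial accuracy and then frozen can therefore limit the useful depth to $O(\log M)$. However, the same amplification lets the newest block measure the errors of earlier blocks very precisely. We prove that the cycle

$$\text{insert a block}\;\longrightarrow\;\text{expose earlier errors}\;\longrightarrow\;\text{correct them by gradient descent}$$

gains one bit in every weight per insertion, and can be repeated on the same sample.

We make three contributions. First, we learn this dense, exponentially sensitive teacher at any depth in polynomial time. Second, we prove lower bounds in depth and in data that match the algorithm's exponents. Third, we deduce a separation achieved by training: a depth-$D$ teacher is learned from $\widetilde O(D^2)$ examples, while ReLU networks of depth $o(D/\log D)$ and polynomial width explain a vanishing fraction of its variance.

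## 2 Related Work

Solvable scaling laws mostly concern random features or shallow networks (Maloney et al., 2022; Bahri et al., 2024). Depth appears in the linear-attention theory of Bordelon et al. (2025) and in the empirical study of Liu et al. (2026). Representational depth separations (Telgarsky, 2016; Safran, 2026) do not address training. Malach et al. (2021) show that gradient descent needs some weak shallow approximation to get started, and the early blocks of our teacher provide one.

The closest learning result is that of Allen-Zhu and Li (2023). They also use a teacher whose output sums over layers, and they introduced *backward feature correction*, in which training higher layers improves lower ones. Their depth is at most doubly logarithmic in the dimension, and their layer weights decay rapidly. Ren, Wang and Lee (2026) separate logarithmic from constant depth algorithmically. Daniely (2026) reaches arbitrary depth, using labels at every level of the hierarchy. Chen et al. (2021) learn general ReLU networks in time exponential in their size and Lipschitz constant. We know of no earlier depth scaling law for a nonlinear teacher that is attained by efficient training and is optimal against networks of every width.

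Several ingredients are borrowed. Moment initialization followed by gradient descent is standard for shallow networks (Zhong et al., 2017). Gaining one bit per doubling recalls phase estimation (Kitaev, 1995) and the gradual lengthening of observation windows for chaotic systems (Pires et al., 1996). Our activation is known in contact geometry as a multi-twist map (Fässler et al., 2016). The depth lower bound adapts Telgarsky's oscillation count.

## 3 Notation and Assumptions

We identify pairs of real coordinates with complex numbers and work in $\mathbb C^N$, $N\ge2$, with $\langle u,v\rangle=u^*v$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For functions, $\|F\|_p=(\mathbb E|F(x)|^p)^{1/p}$.

The activation multiplies each coordinate by its normalized copy:

$$\sigma(w)_j=w_j\cdot\frac{w_j}{|w_j|},\qquad \sigma(w)_j=0\ \text{ if }w_j=0 .$$

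It preserves moduli and doubles phases. Unitary weights $W_k$ and heads $B_k\in\mathbb C^{N\times N}$ define

$$z_0=x,\qquad w_k=W_kz_{k-1},\qquad z_k=\sigma(w_k),\qquad f(x)=\sum_{k\ge1}B_kz_k. \tag{1}$$

This is a post-normalized residual network. Start the stream at $(z,o)=(x,0)$. Each layer adds the branch

$$h_k(z,o)=\big(\sigma(W_kz)-z,\ B_k\sigma(W_kz)\big)$$

and rescales the stream to unit length. The top map is $o/|z|$. Since $\sigma$ is positively homogeneous, the output is (1). Appending a block with zero head leaves the function unchanged.

**Assumption 1 (data).** We observe $M$ independent pairs $(x_i,y_i)$. Here $x$ is uniform on the unit sphere and $y=f^\star(x)+\xi$. The noise satisfies $\mathbb E[\exp(\operatorname{Re}\langle v,\xi\rangle)\mid x]\le e^{|v|^2/2}$ for all $v$.

**Assumption 2 (teacher).** The function $f^\star$ has the form (1), with arbitrary unitary $W_k$. The singular values of $B_k$ lie in $[a_k,\kappa a_k]$, where $a_1\ge a_2\ge\dots\ge0$ and $\sum_k a_k^2\le1$.

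A *power-law teacher* has $a_k=c_\gamma k^{-(1+\gamma)/2}$, with $\gamma>0$ and $\sum_k a_k^2=1$. The excess squared-loss risk and the energy beyond depth $L$ are

$$\mathcal E(f)=\|f-f^\star\|_2^2,\qquad \mathcal T_L=\frac1N\sum_{k>L}\|B_k\|_F^2 .$$

We write $X\lesssim Y$ if $X\le(2Nκ)^cY$ for an absolute constant $c$. The letters $K,K_1,K_2$ denote factors of this form. In particular, they do not depend on depth. Hats denote student quantities.

**Equivalent weights.** Let $P$ be a permutation matrix times a diagonal unitary, and let $P^{(2)}$ be its entrywise square. Then $\sigma(Pw)=P^{(2)}\sigma(w)$. For any such $P_k$ with $P_0=I$, the change

$$W_k\mapsto P_kW_k(P_{k-1}^{(2)})^*,\qquad B_k\mapsto B_k(P_k^{(2)})^*$$

therefore preserves $f$. We call the two sets of weights *equivalent*.

**Algorithm GROW.** Let $\mathfrak a$ be the real space of anti-Hermitian matrices with zero diagonal. Draw $J$ independent uniform unit vectors $g\in\mathbb C^N$. For $l=1,\dots,L$, perform three steps.

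1. *Insert.* For each $g$, form
$$S_g=\frac1M\sum_i\langle g,y_i\rangle\,\overline{\hat z_{l-1}(x_i)}\;\overline{\hat z_{l-1}(x_i)}^{\,\top}.$$
Keep the $g$ for which the smallest eigenvalue gap of $S_g^*S_g$ is largest. Take an orthonormal eigenbasis of that matrix as the columns of $\hat W_l^*$.

2. *Fit the head.* Put $\hat B=\frac NM\sum_i y_i\hat z_l(x_i)^*$. This is one gradient step from a zero head on the loss
$$\mathcal L_l=\frac1{2M}\sum_i|y_i-\hat B\hat z_l(x_i)|^2 .$$

3. *Fine-tune all blocks.* Repeat $T$ times, simultaneously for $k\le l$,
$$\hat W_k\leftarrow\exp(-\eta\,4^{k-l}\nabla_k)\,\hat W_k,\qquad \eta=\frac1{4\|\hat B\|^2}.$$
Here $\nabla_k\in\mathfrak a$ is the Frobenius gradient at $V=0$ of $V\mapsto\mathcal L_l(\dots,e^V\hat W_k,\dots)$ on $\mathfrak a$.

Finally, compute $\hat B_k=\frac NM\sum_iy_i\hat z_k(x_i)^*$ for all $k\le L$ and return $\hat f=\sum_{k\le L}\hat B_k\hat z_k$. Every stage uses the same sample.

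## 4 Main Results

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Learning at any depth).** *There is $K=(2N\kappa)^{O(1)}$ with the following property. Let $\varepsilon,\delta\in(0,1]$, let $a_L>0$, and suppose*

$$M\ge\frac{K\,L\log^2(2LM/\delta)}{a_L^2\,\varepsilon^2}.$$

*Run GROW with $J=\lceil\log_2(2L/\delta)\rceil$ and the value $T=O(\kappa^2N^2\log(2N\kappa/\varepsilon))$ given in Appendix C. With probability at least $1-\delta$, the weights satisfy, up to equivalence,*

$$\sum_{k\le L}4^{L-k}\|\hat W_k-W_k\|_F^2\le\varepsilon^2,\qquad \max_k\|\hat B_k\|\le2\kappa,$$

*and the risk satisfies*

$$\mathcal T_L\le\mathcal E(\hat f)\le\mathcal T_L+\varepsilon^2\sum_{k\le L}\big(4^{k-L}a_k^2+a_L^2\big).$$

*The cost is at most $KML^2\log(2L/(\varepsilon\delta))$ real arithmetic operations, counting an $N\times N$ eigendecomposition or matrix exponential as $\operatorname{poly}(N)$ operations.*

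**Theorem 2 (Depth is necessary).** *Let $\Psi(\Lambda)=\sum_k(a_k-2^{-k}\Lambda)_+^2$. The following hold for every teacher.*

*(a) Every $\Lambda$-Lipschitz predictor has $\mathcal E(f)\ge\Psi(\Lambda)$.*

*(b) Let $f$ be a ReLU network with $L$ hidden layers of width $m$, with arbitrary weights, biases and skip connections. For every $t\ge1$,*

$$\mathcal E(f)^{1/2}\ge\Psi\big(2Nt(2m+1)^L\big)^{1/2}-K/t .$$

*For power-law teachers, (a) gives $\mathcal E(f)\ge c(\log2\Lambda)^{-\gamma}$ when $\Lambda\ge1$, and (b) gives $\mathcal E(f)\ge c\,(L\log(2m+1))^{-\gamma}$. Here $c=c(N,\kappa,\gamma)>0$.*

**Theorem 3 (Data is necessary).** *Let the noise be standard Gaussian on $\mathbb R^{2N}$. For every estimator there is a power-law teacher with $B_k=a_kI$ such that, with probability at least $1/2$,*

$$\mathcal E(\hat f)\ge c(N,\gamma)\,M^{-\gamma/(2+\gamma)} .$$

Fix $\Lambda\ge8\kappa$ and let $\mathcal H_L$ be the class of $\Lambda^L$-Lipschitz predictors. For suitable $\Lambda$, it contains all depth-$L$ networks whose layers and top map obey given Lipschitz bounds, whatever their width or activation. This covers the norm-bounded classes of Cheng et al. (2026).

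**Corollary 1 (Scaling law).** *Consider power-law teachers, and let $L\ge1$ and $M\ge2$. With probability at least $1-1/M$, GROW run to a suitable depth at most $L$ returns $\hat f\in\mathcal H_L$ with*

$$\mathcal E(\hat f)\le C\Big(L^{-\gamma}+\big(\log^2M/M\big)^{\gamma/(2+\gamma)}\Big).$$

*Under standard Gaussian noise, every estimator with values in $\mathcal H_L$ has, for some teacher and with probability at least $1/2$,*

$$\mathcal E(\hat f)\ge c\big(L^{-\gamma}+M^{-\gamma/(2+\gamma)}\big).$$

*The constants depend only on $N,\kappa,\gamma,\Lambda$.*

**Corollary 2 (A separation achieved by training).** *Fix $N$ and $\kappa=1$. Let $a_k=D^{-1/2}$ for $k\le D$ and $a_k=0$ otherwise, so that $\|f^\star\|_2=1$. With high probability, GROW reaches excess risk $2\varepsilon^2$ from $\widetilde O(D^2/\varepsilon^2)$ examples in polynomial time. Every ReLU network with $L\log(2m+1)=o(D)$ has excess risk at least $1-o(1)$.*

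The last result shows why earlier blocks must be corrected.

**Proposition 1 (Frozen errors cannot be repaired).** *For every sufficiently small $t>0$ there is a power-law teacher with $N=2$ and $\|W_1-I\|\le t$ with the following property. If the student's first block is frozen at $\hat W_1=I$, then every predictor built on its output has excess risk at least $c(\gamma)(\log(1/t))^{-\gamma}$.*

## 5 Proof Roadmap

**Layers occupy different frequencies.** Replacing $x$ by $e^{i\alpha}x$ multiplies $z_k$ by $e^{i2^k\alpha}$, whatever the weights. Blocks that have not yet been learned therefore add variance to the gradient but no bias. The same fact gives Theorem 2.

**Every block's error is visible at the top.** The activation is 2-Lipschitz, and it exactly doubles the component of a perturbation along the phase direction $iz$. The sensitivity of layer $l$ to block $k$ is thus of order $2^{l-k}$, from above and from below. The activation also discards independent signs, which makes the effects of different blocks orthogonal. With learning rates $4^{k-l}$, the local least-squares problem has a condition number independent of depth (Appendix A).

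**One sample suffices for all stages.** At stage $l$, the iterates stay in a neighborhood whose radius in block $k$ is $2^{k-l}$. Its metric entropy is nearly linear in $l$, which gives uniform concentration at the required rate (Appendix B).

**The induction loses nothing.** Inserting a block multiplies the rescaled error by a factor independent of $l$. A number of gradient steps, also independent of $l$, removes that factor (Appendix C).

**The precision has a statistical price.** We construct $2^{n^2}$ teachers whose pairwise squared distances are all of order $n^{-\gamma}$. Fano's inequality then gives Theorem 3 (Appendix E).

## 6 Roles of Depth, Width, and Data

**Depth.** At the teacher's weights, the first-order signal of a zero-head block at level $l$ is

$$\mathbb E\Big[\Big(y-\sum_{k<l}B_kz_k\Big)z_l^*\Big]=B_l/N.$$

For a power-law teacher, its squared norm is of order $\mathcal T_l^{\,1+1/\gamma}$. This is the type of signal–risk relation that Cheng et al. postulate for the mean activation gradient. Theorem 1 shows that training finds the weights at which this signal appears.

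**Data.** A depth-$L$ student has $O(N^2L)$ parameters, which suggests an estimation cost of $L/M$ at fixed width. But block $k$ must be known to about $L-k$ bits, for a total of order $L^2$ bits. Balancing $L^2/M$ against $L^{-\gamma}$ gives the depth $M^{1/(2+\gamma)}$ and the exponent of Theorem 3. Beyond that depth, no method improves the worst-case rate.

**Width.** The teacher's width enters the costs polynomially. Extra student width does not improve the depth exponent under norm bounds. For unrestricted ReLU networks, it enters the lower bound only through $\log m$.

## 7 Discussion and Conclusion

In this model, block insertion followed by fine-tuning attains the optimal exponents in depth and data. It needs no assumed descent condition and no optimization oracle.

The model is special. The proof uses the phase-doubling activation, unitary weights, uniform inputs and well-conditioned vector-valued heads. New blocks are initialized spectrally, and we have not optimized the dependence on $N$ and $\kappa$. Whether similar guarantees hold for ReLU students, scalar labels or random initialization remains open.

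## References

- Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT, 2023.
- Y. Bahri, E. Dyer, J. Kaplan, J. Lee and U. Sharma. Explaining neural scaling laws. PNAS, 2024.
- B. Bordelon, M. Letey and C. Pehlevan. Theory of scaling laws for in-context regression: Depth, width, context and time. Preprint, 2025.
- S. Chen, A. Klivans and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS, 2021.
- D. Cheng et al. A qualitative test-risk mechanism for scaling behavior in normalized residual networks. arXiv:2605.08297, 2026.
- A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
- K. Fässler, A. Lukyanenko and K. Peltonen. Quasiregular mappings on sub-Riemannian manifolds. J. Geom. Anal., 2016.
- J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.
- A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
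- Y. Liu, S. Kangaslahti, Z. Liu and J. Gore. Inverse depth scaling from most layers being similar. arXiv:2602.05970, 2026.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. The connection between approximation, depth separation and learnability in neural networks. COLT, 2021.
- A. Maloney, D. Roberts and J. Sully. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.
- C. Pires, R. Vautard and O. Talagrand. On extending the limits of variational assimilation in nonlinear chaotic systems. Tellus A, 1996.
- Y. Ren, Z. Wang and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.
- I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.

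## Appendix A. Structure of the Network

### A.1 Basic properties

Derivatives are taken over the reals. If $w_j\ne0$ and $v_j=w_j(p+iq)$ with $p,q$ real, then

$$(D\sigma(w)v)_j=\sigma(w)_j\,(p+2iq). \tag{2}$$

If $w_j=0$, we set this coordinate to zero, also in the algorithm. It follows that $\sigma$ is 2-Lipschitz and that

$$\operatorname{Im}\langle\sigma(w),D\sigma(w)v\rangle=2\operatorname{Im}\langle w,v\rangle. \tag{3}$$

Let $\nu(w)=\min_j|w_j|$. By homogeneity, the second derivative in coordinate $j$ is $O(1/|w_j|)$. Treating the cases $|v_j|\le|w_j|/2$ and $|v_j|>|w_j|/2$ separately gives

$$|\sigma(w+v)-\sigma(w)-D\sigma(w)v|\le C\min\Big\{|v|,\frac{|v|^2}{\nu(w)}\Big\},\qquad \|D\sigma(w+v)-D\sigma(w)\|\le\frac{C|v|}{\nu(w)}. \tag{4}$$

A function has *frequency* $q$ if $F(e^{i\alpha}x)=e^{iq\alpha}F(x)$ for all $\alpha$. Scalar functions of different frequencies are orthogonal, by invariance of the input law.

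**Lemma 1.** *For any unitary weights:*

*(a) Each $w_k$ and $z_k$ is uniform on the sphere, and $\mathbb P(\nu(w_k)\le s)\le N^2s^2$.*

*(b) Given $z_k$, the vector $w_k$ is uniform on the $2^N$ preimages of $z_k$, which differ by coordinate signs.*

*(c) The function $z_k$ has frequency $2^k$.*

*(d) Each real coordinate of $y$ has sub-Gaussian norm $\lesssim1$.*

*Proof.* A uniform unit vector has independent uniform phases, independent of its moduli. Doubling preserves this law and determines each original phase modulo $\pi$. For each coordinate $j$, we have $\mathbb P(|w_{k,j}|\le s)=1-(1-s^2)^{N-1}\le Ns^2$ when $s\le1$. This proves (a) and (b). Part (c) follows by induction.

By (b), $\mathbb E[z_k\mid z_{k+1}]=0$, and all later states are functions of $z_{k+1}$. Thus the terms $B_kz_k$, read in reverse order, are martingale differences bounded by $\kappa a_k$. The Azuma–Hoeffding inequality and Assumption 1 give (d). ∎

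### A.2 The tangent map

Fix a student of depth $l$. Equip $\mathfrak a^l$ with the Euclidean norm

$$\|V\|_{(l)}^2=\sum_{k\le l}4^{l-k}\|V_k\|_F^2 .$$

Let $\lambda_k=\lambda_k[V]$ be the derivative of $\hat z_k$ along the path $(e^{tV_j}\hat W_j)_j$ at $t=0$. Explicitly,

$$\lambda_0=0,\qquad v_k=V_k\hat w_k+\hat W_k\lambda_{k-1},\qquad\lambda_k=D\sigma(\hat w_k)v_k. \tag{5}$$

**Lemma 2 (Conditioning independent of depth).** *The function $\lambda_l[V]$ has frequency $2^l$, and $\mathbb E[\lambda_l[V]\mid\hat z_l]=0$. Its real coordinates have sub-Gaussian norm $O(\|V\|_{(l)})$, and $|\lambda_l[V]|\le2\sqrt l\,\|V\|_{(l)}$ everywhere. Moreover,*

$$\frac{2}{N^2}\|V\|_{(l)}^2\le\|\lambda_l[V]\|_2^2\le4\|V\|_{(l)}^2 .$$

*Proof.* The frequency follows from (2) and (5).

**Step 1: Orthogonality between blocks.** Write $\lambda_l=\sum_{k\le l}d_k$, where

$$d_k=\mathcal J_k\,D\sigma(\hat w_k)V_k\hat w_k$$

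and $\mathcal J_k$ is the Jacobian of $\hat z_k\mapsto\hat z_l$. This Jacobian is a function of $\hat z_k$, and $|d_k|\le2^{l-k+1}\|V_k\|_F$.

For a diagonal sign matrix $S$ we have $\sigma(Sw)=\sigma(w)$, and hence

$$D\sigma(Sw)V_kSw=D\sigma(w)\,SV_kS\,w .$$

The average of $SV_kS$ over all signs is the diagonal of $V_k$, which is zero. Lemma 1(b) therefore gives $\mathbb E[d_k\mid\hat z_k]=0$. Since $d_{k+1},\dots,d_l$ and $\hat z_l$ are functions of $\hat z_k$, the sequence $d_l,\dots,d_1$ consists of martingale differences.

Orthogonality, Azuma–Hoeffding and Cauchy–Schwarz now give every claim except the lower bound.

**Step 2: Exact amplification.** Unitary maps preserve inner products, so repeated use of (3) gives

$$|d_k|\ge|\operatorname{Im}\langle\hat z_l,d_k\rangle|=2^{l-k+1}|\langle\hat w_k,V_k\hat w_k\rangle|.$$

Here we used that $\langle w,V_kw\rangle$ is purely imaginary. For uniform $w$, the products $\bar w_pw_q$ with $p\ne q$ are orthogonal and have second moment $1/(N(N+1))$. Hence

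$$\mathbb E|d_k|^2\ge\frac{4^{l-k+1}\|V_k\|_F^2}{N(N+1)}.$$

Summing over $k$ completes the proof. ∎

### A.3 Linearization

Put $U_k=W_k\hat W_k^*$. The student is *aligned* if every $U_k$ has a real diagonal. Define

$$u_k=\|U_k-I\|_F=\|W_k-\hat W_k\|_F,\qquad \operatorname{dist}_l^2=\sum_{k\le l}4^{l-k}u_k^2 .$$

For an aligned student, $A_k=(U_k-U_k^*)/2$ belongs to $\mathfrak a$ and $\|A_k\|_F\le u_k$. Unitarity gives

$$U_k-I-A_k=-\tfrac12(U_k-I)^*(U_k-I),\qquad\text{so}\qquad\|U_k-I-A_k\|_F\le u_k^2/2. \tag{6}$$

**Lemma 3.** *If the student is aligned and $\operatorname{dist}_l\le e\le1$, then*

$$\|z_l-\hat z_l-\lambda_l[A]\|_2\lesssim e^{3/2},\qquad\|z_l-\hat z_l\|_2\lesssim e .$$

*Proof.* Take $V=A$ in (5), and let $r_k=z_k-\hat z_k-\lambda_k$. Expanding $w_k=U_k\hat W_k(\hat z_{k-1}+\lambda_{k-1}+r_{k-1})$ with (6) gives

$$|w_k-\hat w_k-v_k|\le|r_{k-1}|+u_k^2/2+u_k|\lambda_{k-1}|.$$

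Compare $\sigma(w_k)$ with $\sigma(\hat w_k+v_k)$ by the Lipschitz bound, and then apply (4). We obtain

$$|r_k|\le2|r_{k-1}|+u_k^2+2u_k|\lambda_{k-1}|+C\min\Big\{|v_k|,\frac{|v_k|^2}{\nu(\hat w_k)}\Big\}. \tag{7}$$

We have $u_k\le e2^{k-l}$. Lemma 2 at depth $k-1$ shows that $\|\lambda_{k-1}\|_9$ and $\|v_k\|_9$ are $\lesssim e2^{k-l}$.

The minimum in (7) is at most $|v_k|^{3/2}\nu(\hat w_k)^{-1/2}$. By Hölder's inequality and Lemma 1(a),

$$\mathbb E\frac{|v_k|^3}{\nu(\hat w_k)}\le\|v_k\|_9^3\,\big(\mathbb E\,\nu(\hat w_k)^{-3/2}\big)^{2/3}\lesssim(e2^{k-l})^3 .$$

Thus $\|r_k\|_2\le2\|r_{k-1}\|_2+K(e2^{k-l})^{3/2}$, and

$$\|r_l\|_2\le Ke^{3/2}\sum_{k\le l}2^{(k-l)/2}\lesssim e^{3/2}.$$

The second claim follows from Lemma 2. ∎

### A.4 Restoring alignment

**Lemma 4.** *Suppose $\|U_k-I-X_k\|_F\le\rho4^{k-l}$ for all $k\le l$, where $X_k\in\mathfrak a$ and $\rho\le1/7$. Then an equivalence with diagonal matrices $P_k$ produces an aligned student with*

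$$\operatorname{dist}_l\le\|X\|_{(l)}+10\rho,\qquad\|P_l-I\|_F\le5\rho .$$

*Proof.* The equivalence replaces $U_k$ by $Y_kP_k^*$, where $Y_k=W_kP_{k-1}^2W_k^*U_k$. Choose $P_k$ successively to consist of the phases of the diagonal entries of $Y_k$. This makes the student aligned.

Let $p_k=\|P_k-I\|_F$. We show by induction that $p_k\le5\rho4^{k-l}$, starting from $p_0=0$. Since $\|Y_k-U_k\|_F\le2p_{k-1}$,

$$\|\operatorname{diag}Y_k-I\|_F\le2p_{k-1}+\rho4^{k-l}\le3.5\rho4^{k-l}\le\tfrac12 .$$

For a complex number $v$ with $|v-1|\le1/2$, the identity $|v-1|^2=(|v|-1)^2+|v|\,\big|v/|v|-1\big|^2$ gives $\big|v/|v|-1\big|\le\sqrt2\,|v-1|$. As $3.5\sqrt2<5$, the induction closes.

The new $U_k$ is therefore within $8.5\rho4^{k-l}$ of $I+X_k$. Taking the weighted sum of squares proves the lemma. ∎

## Appendix B. Uniform Concentration

Let $\Gamma=\log(2LM/\delta)$. Let $\Theta_l$ be the set of depth-$l$ students with $\|\hat W_k-W_k\|_F\le2^{k-l}$ for all $k\le l$. This set does not depend on the sample.

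Consider the functions $F=F_1F_2$ in which

- $F_1$ is a real coordinate of $y$ or of $\hat z_l$;
- $F_2$ is a real coordinate of $\hat z_l$, of $\hat z_l\hat z_l^\top$, or of $\lambda_l[V]$ with $\|V\|_{(l)}\le1$.

**Lemma 5.** *Suppose $M\ge\max\{2,L^2\Gamma^2\}$. There is a deterministic $\Delta\lesssim\sqrt{L\Gamma/M}$ such that, with probability at least $1-\delta/2$,*

$$\Big|\frac1M\sum_iF(x_i,y_i)-\mathbb EF\Big|\le\Delta$$

*for all $0\le l\le L$, all students in $\Theta_l$, and all such $F$.*

*Proof.* **Step 1: A finite net.** Let $\zeta=(NLM)^{-8}$. Choose a net in $\Theta_l$ that approximates block $k$ to within $\zeta2^{k-l}$. It needs at most $(5/\zeta)^{2N^2l}$ points. The dependence on $V$ is linear, so a $1/2$-net of the unit ball of $\mathfrak a^l$ suffices, at the cost of a factor two. That net needs at most $5^{N^2l}$ points.

By Lemmas 1 and 2, each $F$ has sub-exponential norm $\lesssim1$. Bernstein's inequality bounds its deviation by $K(\sqrt{t/M}+t/M)$, except with probability $2e^{-t}$. A union bound with $t\lesssim L\Gamma$ proves the claim on the nets, except with probability $\delta/6$.

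**Step 2: Samples near a singularity.** For a net point $\hat W'$, call $x$ *exceptional* if $\nu(\hat w'_k(x))\le\sqrt\zeta$ for some $k\le l$. This has probability at most $LN^2\zeta\le1/M$. The number of exceptional samples therefore exceeds $t$ with probability at most $e^{2-t}$.

Except with probability $\delta/6$, every net point thus has $\lesssim L\Gamma$ exceptional samples. Except with a further probability $\delta/6$, we have $\max_i|y_i|\lesssim\sqrt\Gamma$.

**Step 3: Leaving the net.** Let $\hat W'$ approximate $\hat W$. The Lipschitz bound gives $|\hat w_k-\hat w_k'|\le k\zeta2^{k-l}\le L\zeta$.

At a non-exceptional point, (4) shows that corresponding factors $D\sigma$ differ by $O(L\sqrt\zeta)$. Telescoping the products that define $d_k$ gives $|\lambda_l[V]-\lambda_l'[V]|=O(L^{5/2}\sqrt\zeta)$. Hence $|F-F'|\lesssim(1+|y|)L^{5/2}\sqrt\zeta$ there. At every point, $|F-F'|\lesssim(1+|y|)\sqrt L$.

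By Cauchy–Schwarz on the exceptional set, the population means differ by $\lesssim1/M$. The empirical means differ by

$$\lesssim\frac{\sqrt\Gamma}{M}+\frac{L\Gamma}{M}\sqrt{L\Gamma}\lesssim\sqrt{\frac{L\Gamma}M},$$

where the last step uses $M\ge L^2\Gamma^2$. ∎

## Appendix C. Proof of Theorem 1

Since $a_L^2\le1/L$, Lemma 5 applies. Work on its event and put $\tau=\Delta/a_L$.

Every operation of GROW commutes with equivalence. For the gradient step, this holds because conjugation by $P_k$ preserves $\mathfrak a$ and its norm. In the insertion step, $S_g^*S_g$ is conjugated by $P_{l-1}^{(2)}$, and the choice of order and phases of its eigenvectors is itself an equivalence. We may therefore replace the current student by an equivalent one at any time.

Put $\mu=1/(32\kappa^2N^2)$.

**Step 1: One gradient step contracts the error.** We claim that there is $K_1\ge1$ with the following property. Suppose the student is aligned, and

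$$\operatorname{dist}_l\le e,\qquad\tau\le e\le1/K_1,\qquad\|\hat B-B_l\|\le\beta a_l,\qquad\beta\le\tfrac12 .$$

After one step, an equivalent aligned student satisfies the distance and head bounds with

$$e'=(1-\mu)e+K_1(\beta e+e^{3/2}+\tau),\qquad\beta'=\beta+K_1e^2. \tag{8}$$

To prove this, let $G=(4^{k-l}\nabla_k)_k$. It is the gradient of $\mathcal L_l$ for the norm $\|\cdot\|_{(l)}$, so

$$\langle G,V\rangle_{(l)}=\frac1M\sum_i\operatorname{Re}\big\langle\hat B\hat z_l(x_i)-y_i,\ \hat B\lambda_l[V](x_i)\big\rangle .$$

By Lemma 5, replacing the average by its expectation changes $G$ by $\lesssim a_l\Delta\le a_l^2\tau$. In the expectation, $y$ may be replaced by $B_lz_l$, because $\lambda_l[V]$ has frequency $2^l$ and the noise is conditionally centered. Now

$$B_lz_l-\hat B\hat z_l=\hat B\lambda_l[A]+(B_l-\hat B)\hat z_l+(B_l-\hat B)\lambda_l[A]+B_lr_l .$$

The second term contributes zero, since $\mathbb E[\lambda_l[V]\mid\hat z_l]=0$. The last two have $L^2$ norm $\lesssim a_l(\beta e+e^{3/2})$, by Lemmas 2 and 3.

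Define the symmetric operator $Q$ by $\langle V,QV\rangle_{(l)}=\|\hat B\lambda_l[V]\|_2^2$. The singular values of $\hat B$ lie in $[a_l/2,2\kappa a_l]$. By Lemma 2, the spectrum of $\eta Q$ lies in $[\mu,1]$. The preceding estimates give

$$\|\eta G+\eta QA\|_{(l)}\lesssim\beta e+e^{3/2}+\tau .$$

Consequently $\|\eta G\|_{(l)}\lesssim e$, and $X=A+\eta G$ satisfies

$$\|X\|_{(l)}\le(1-\mu)e+K(\beta e+e^{3/2}+\tau).$$

The update replaces $U_k$ by $U_k\exp(\eta G_k)$. By (6), this matrix is within $Ke^24^{k-l}$ of $I+X_k$. Apply Lemma 4 with $\rho=Ke^2$. The resulting equivalence changes $\hat B$ by $\lesssim a_le^2$. This proves (8).

**Step 2: Insertion.** Suppose the first $l-1$ blocks are aligned, with $\operatorname{dist}_{l-1}\le e$ and $\tau\le e\le1/K$ for a sufficiently large $K$. We claim that insertion and head fitting give, up to equivalence, an aligned student with

$$\operatorname{dist}_l\lesssim e,\qquad\|\hat B-B_l\|\lesssim a_le. \tag{9}$$

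For uniform $w$, the expectation $\mathbb E[\sigma(w)_j\bar w_p\bar w_q]$ vanishes unless $p=q=j$. In that case it equals $c_N=\mathbb E|w_j|^3\ge N^{-3/2}$. Let $b_j$ be the columns of $B_l$. With the true state $z_{l-1}$, the population version of $S_g$ is therefore

$$S_g^0=c_NW_l^\top\operatorname{diag}(\langle g,b_j\rangle)W_l,\qquad\text{so}\qquad(S_g^0)^*S_g^0=c_N^2W_l^*\operatorname{diag}(|\langle g,b_j\rangle|^2)W_l .$$

With $\hat z_{l-1}$ in place of $z_{l-1}$, the only part of $y$ that contributes is still $B_lz_l$, by frequency. Lemmas 3 and 5 give $\|S_g-S_g^0\|\lesssim a_le$. The two Hermitian products then differ by $\lesssim a_l^2e$.

Next we bound the eigenvalue gap. Write $g=\tilde g/|\tilde g|$ with $\tilde g$ standard complex Gaussian. The Gaussian vector $\omega=B_l^*\tilde g/a_l$ has covariance at least $I$. Each coordinate therefore has density at most $1/\pi$ given the others, and

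$$\mathbb P\big(\big||\omega_j|^2-|\omega_p|^2\big|\le s\big)\le2s\qquad(j\ne p).$$

Take $s=1/(4N^2)$, and use $\mathbb P(|\tilde g|^2>4N)\le1/4$. With probability at least $1/2$, all gaps of $(S_g^0)^*S_g^0$ are at least $a_l^2/(16N^6)$.

Except with probability $L2^{-J}\le\delta/2$, one of the $J$ vectors has this property for each $l\le L$. This event does not involve the sample, and we assume it from now on.

By Weyl's inequality, the selected $g$ has true gaps at least $a_l^2/(32N^6)$. The Davis–Kahan theorem bounds the error of each eigenvector, up to phase, by a constant times the perturbation divided by the gap. This error is $\lesssim e$. After permuting the rows of $\hat W_l$, choose the phases that minimize these errors. Then $U_l$ has a real diagonal and $u_l\lesssim e$. Hence $\operatorname{dist}_l\le2e+u_l\lesssim e$.

Finally, the population version of the head is

$$N\,\mathbb E[y\hat z_l^*]=B_l+NB_l\,\mathbb E[(z_l-\hat z_l)\hat z_l^*]. \tag{10}$$

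Lemmas 3 and 5 give the second part of (9).

**Step 3: Induction over depth.** Choose $e_0=(2N\kappa)^{-O(1)}$ so that

$$K_1(2e_0+\sqrt{e_0})\le\mu/4 .$$

Put $e_*=e_0\varepsilon/K_2$, with $K_2$ sufficiently large. Let $T$ be the least integer with $(1-\mu/2)^T\le\varepsilon/K_2$. For a sufficiently large $K$ in the theorem, the sample-size condition gives $K_1\tau\le\mu e_*/4$.

We show that every stage ends with an aligned student satisfying $\operatorname{dist}_l\le e_*$. This is trivial for $l=0$. Suppose it holds at stage $l-1$. By (9) and the choice of $K_2$, fine-tuning at stage $l$ starts with $\operatorname{dist}_l\le e_0$ and $\beta\le e_0$.

Let $e_t=e_0(1-\mu/2)^t$, so that $e_t>e_*$ for $t<T$. As long as $\beta\le2e_0$, inequality (8) turns the bound $e_t$ into

$$(1-\mu)e_t+\tfrac\mu4e_t+\tfrac\mu4e_*\le e_{t+1}.$$

The total increase of $\beta$ is at most $K_1\sum_te_t^2\le2K_1e_0^2/\mu\le e_0$. Hence $\beta\le2e_0$ throughout. After $T$ steps, $\operatorname{dist}_l\le e_*$, which closes the induction and proves the bound on the weights.

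**Step 4: The risk.** The first $k$ blocks of the final student satisfy $\operatorname{dist}_k\le2^{k-L}e_*$. Also $\Delta\le a_Le_*$. Lemmas 3 and 5 and identity (10) give

$$\|\hat B_k-B_k\|+\|\hat B_k\hat z_k-B_kz_k\|_2\lesssim e_*\big(2^{k-L}a_k+a_L\big).$$

By orthogonality of frequencies,

$$\mathcal E(\hat f)=\mathcal T_L+\sum_{k\le L}\|\hat B_k\hat z_k-B_kz_k\|_2^2 .$$

A sufficiently large $K_2$ gives the stated bounds on the heads and the risk. Each gradient evaluation costs $O(MLN^2)$ by backpropagation, and there are $LT$ of them. The insertions cost $\lesssim LJM$. ∎

## Appendix D. Proof of Theorem 2

The orthogonal projection of $f$ onto frequency $q$ is

$$f_q(x)=\frac1{2\pi}\int_0^{2\pi}e^{-iq\alpha}f(e^{i\alpha}x)\,d\alpha .$$

Suppose every curve $\alpha\mapsto f(e^{i\alpha}x)$ has length at most $2\pi\Lambda$. Integration by parts gives $|f_q|\le\Lambda/q$ for $q\ge1$. Since $\|B_kz_k\|_2\ge a_k$,

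$$\mathcal E(f)\ge\sum_k\|B_kz_k-f_{2^k}\|_2^2\ge\Psi(\Lambda). \tag{11}$$

This proves (a).

For (b), consider functions of the form $a+b\cos\alpha+c\sin\alpha$. A nonzero one has at most two zeros in $[0,2\pi)$. By induction over layers, $[0,2\pi]$ splits into at most $(2m+1)^L$ intervals on which every unit and output has this form. On each interval, an output coordinate has at most three monotone pieces.

Clip all $2N$ real outputs to $[-t,t]$, and call the result $f^t$. Its curves have length at most $12Nt(2m+1)^L$. Hence (11) applies to $f^t$ with $\Lambda=2Nt(2m+1)^L$. Clipping is 1-Lipschitz, so

$$\|f^t-f^\star\|_2\le\|f-f^\star\|_2+\|(f^\star)^t-f^\star\|_2 .$$

The last term is $\lesssim1/t$. Indeed, $(|u|-t)_+\le u^2/t$, and $f^\star$ is sub-Gaussian by the proof of Lemma 1(d). This proves (b).

For a power-law teacher, $2^{-k}\Lambda\le a_k/2$ once $k\ge C_\gamma\log2\Lambda$. Therefore $\Psi(\Lambda)\ge c(\log2\Lambda)^{-\gamma}$. In (b), take $t=(2m+1)^L$. The term $K/t$ is negligible once $L\ge L_0(N,\kappa,\gamma)$. Shallower networks are covered by padding them to depth $L_0$. ∎

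## Appendix E. Proofs of Theorem 3 and Proposition 1

In $\mathbb C^2$, put

$$E=\begin{pmatrix}0&i\\ i&0\end{pmatrix},\qquad\text{so that}\qquad e^{tE}=(\cos t)I+(\sin t)E .$$

For a uniform unit vector $x=(x_1,x_2)$, write $x_2/x_1=se^{i\psi}$. Then $\psi$ is uniform and independent of $s$. The density of $s$ is $2s/(1+s^2)^2$, which is at least $4/25$ on $[1,2]$. On the event $\Omega=\{1\le s\le2\}$, both coordinates have modulus at least $1/\sqrt5$.

### E.1 Proof of Theorem 3

We use weights that act only on the first two coordinates. By homogeneity, all squared distances between the resulting teachers are $2/N$ times their values for $N=2$. It therefore suffices to estimate them for $N=2$.

**Step 1: The family.** Let $n$ be large. For $\theta\in\{2^{-n},2\cdot2^{-n},\dots,1\}^n$, define

$$W_k=e^{t_kE},\qquad t_k=\arcsin(\theta_k2^{k-5n})\qquad(k\le n).$$

Set $W_k=I$ for $k>n$, and $B_k=a_kI$ for all $k$. This gives $2^{n^2}$ teachers $f_\theta$. Let hats refer to the network with all weights equal to $I$. It is aligned with each teacher, with $A_k=\theta_k2^{k-5n}E$ and $u_k=O(2^{k-5n})$.

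**Step 2: The teachers are close.** For $k\le4n$, the Lipschitz bound gives $|z_k-\hat z_k|=O(n2^{-n})$. Hence

$$\|f_\theta-f_{\theta'}\|_2^2\le O(n^24^{-n})+4\sum_{k>4n}a_k^2\le Cn^{-\gamma}. \tag{12}$$

**Step 3: The phase at deep layers.** Work on $\Omega$, where $\nu(\hat w_k)\ge1/\sqrt5$. For $k\le n$, recursion (5) gives $|v_k|\le k2^{k-5n}$. Then (7) gives $|r_k|\le2|r_{k-1}|+O(n^24^{k-5n})$, so $|r_n|=O(n^22^{-8n})$.

By (2) and (5), the first coordinates satisfy

$$\operatorname{Im}\frac{\lambda_{k,1}}{\hat z_{k,1}}=2\operatorname{Im}\frac{\lambda_{k-1,1}}{\hat z_{k-1,1}}+2^{k-5n+1}\theta_k\,s\cos(2^{k-1}\psi).$$

Put $p_\theta(\psi)=\sum_{k\le n}\theta_k\cos(2^{k-1}\psi)$. Summing the recursion yields

$$\arg(z_{n,1}/\hat z_{n,1})=2^{1-4n}s\,p_\theta(\psi)+O(n^22^{-8n}).$$

Also $|z_{n,1}|=|x_1|+O(n2^{-4n})$. Later layers preserve moduli and double phases exactly. Thus, for $7n<k\le8n$,

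$$z_{k,1}=\hat z_{k,1}\exp\big(i\,2^{k-5n+1}s\,p_\theta(\psi)\big)+O(n^22^{-n}). \tag{13}$$

**Step 4: The teachers are separated.** Let $\theta\ne\theta'$ and $p=p_\theta-p_{\theta'}$. The functions $\cos(2^{k-1}\psi)$ are bounded reverse martingale differences. Hence $\mathbb Ep^2=|\theta-\theta'|^2/2$ and $\mathbb Ep^4=O(|\theta-\theta'|^4)$. By the Paley–Zygmund inequality,

$$|p(\psi)|\ge|\theta-\theta'|/2\ge2^{-n-1}$$

with probability bounded below by an absolute constant.

For such $\psi$ and $k>7n$, the number $\omega=2^{k-5n+1}|p(\psi)|$ is at least $2^n$. Therefore

$$\int_1^2|e^{i\omega s}-1|^2\,ds\ge2-4/\omega\ge1 .$$

With (13), this gives $\|z_k^\theta-z_k^{\theta'}\|_2^2\ge c$ for all $7n<k\le8n$, once $n$ is large. Consequently,

$$\|f_\theta-f_{\theta'}\|_2^2\ge c\sum_{7n<k\le8n}a_k^2\ge c'n^{-\gamma}. \tag{14}$$

**Step 5: Fano's inequality.** By (12), the Kullback–Leibler divergence between any two sample distributions is at most $CMn^{-\gamma}$. Every procedure for identifying $\theta$ therefore fails, for some $\theta$, with probability at least

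$$1-\frac{CMn^{-\gamma}+\log2}{n^2\log2}.$$

For $n=\lceil C'M^{1/(2+\gamma)}\rceil$ with $C'$ large, this is at least $1/2$. By (14), an estimate with excess risk below $c'n^{-\gamma}/4$ identifies $\theta$. The theorem follows. ∎

### E.2 Proof of Proposition 1

Take $W_1=e^{tE}$, $W_k=I$ for $k>1$, and $B_k=a_kI$. Let $x'=(x_1,-x_2)$. Since $\sigma(x')=\sigma(x)$, any predictor built on the frozen block takes the same value at $x$ and $x'$. Its excess risk is therefore at least

$$\tfrac14\mathbb E|f^\star(x)-f^\star(x')|^2=\tfrac14\sum_ka_k^2\,\mathbb E|z_k(x)-z_k(x')|^2 .$$

On $\Omega$ and for small $t$, the first coordinates of $z_k(x)$ and $z_k(x')$ have moduli at least $1/3$. Their phases differ by $2^k\chi$, where

$$\chi=\arg\frac{1+ise^{i\psi}\tan t}{1-ise^{i\psi}\tan t},\qquad\partial_s\chi=2t\cos\psi+O(t^3).$$

When $\cos\psi\ge1/2$, this derivative lies in $[t/2,3t]$. If $2^kt$ exceeds a sufficiently large absolute constant, then $\cos(2^k\chi)\le0$ on a fixed positive fraction of $s\in[1,2]$. Each such $k$ contributes at least $ca_k^2$. Summing over $k\ge\log_2(C/t)$ proves the claim. ∎

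## Appendix F. Proofs of the Corollaries

For Corollary 1, apply Theorem 1 with $\varepsilon=1$, $\delta=1/M$ and depth

$$L'=\min\Big\{L,\ \big\lfloor c\,(M/\log^2M)^{1/(2+\gamma)}\big\rfloor\Big\}.$$

For small $c$, the sample-size condition holds whenever $L'\ge1$. The three quantities $\mathcal T_{L'}$, $L'a_{L'}^2$ and $\sum_{k\le L'}4^{k-L'}a_k^2$ are all $O(L'^{-\gamma})$. The output has Lipschitz constant at most $2\kappa\sum_{k\le L'}2^k\le(8\kappa)^L$. If $L'=0$, then $M$ is bounded and the zero predictor suffices. The lower bound follows by applying Theorem 2(a) to the teacher supplied by Theorem 3.

For Corollary 2, apply Theorem 1 at depth $D$, where $\mathcal T_D=0$ and $a_D^2=1/D$. For the lower bound, take $t=D$ in Theorem 2(b) and put $\Lambda=2ND(2m+1)^L$. Since $\log\Lambda=o(D)$, all but $o(D)$ indices $k\le D$ satisfy $2^{-k}\Lambda\le1/D$. Hence $\Psi(\Lambda)=1-o(1)$. ∎
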